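\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}

\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\smallskip\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\result}[1]{\par\medskip\noindent{\bf Result #1}: }
\newcommand{\Bat}{LfDBat}
\newcommand{\Hist}{LfDIncHist}
\newcommand{\NoHist}{LfDIncNoHist}
\newcommand{\fe}{f_{eap}}
\newcommand{\del}{\mathit{del}}
\newcommand{\cost}{\mathrm{cost}}
\begin{document}

\begin{center}
{\large\bf Complete Intractability Maps for\\
Batch and Incremental Learning from Demonstration (LfD):\\
A Parameterized Trichotomy}

\vspace*{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
Inferring a small policy from demonstrations is $NP$-hard, and so is revising a policy
to accommodate one more demonstration. Wareham (2022) formalized five such problems,
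proposed eight parameters for them, and settled their complexity for some combinations
of these parameters. We settle all 1147 combinations of a problem and a parameter-set.
Each is shown to be fixed-parameter tractable, $W[1]$-hard but in $XP$, or
para-$NP$-hard. In particular, the number of features by itself makes all five problems
tractable, positive and negative updates differ in complexity, and we determine exactly
when a bound on the number of policy changes helps a learner that has discarded its
history. For batch learning we also show that the algorithms for all three minimal
tractable parameter-sets are optimal under the Exponential Time Hypothesis.
\end{quote}

\section{Introduction}

An $NP$-hard learning task may be easy when its instances are small in some respects.
An {\em intractability map} records, for every combination of restrictions drawn from a
given list, whether that combination permits an efficient exact algorithm. Wareham
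\cite{War22} began the construction of such maps for learning from demonstration (LfD).
His five problems are batch learning and four kinds of incremental learning, in which
the new demonstration is positive or negative and the earlier demonstrations have been
kept or discarded.

Besides a number of hardness results, \cite{War22} gives two tractable cases. All five
problems are fixed-parameter tractable relative to the numbers $|F|$ and $|A|$ of
features and actions together. The three problems with access to all demonstrations are
also tractable relative to $\{|A|,\#d,|d|,\fe\}$, where the last three parameters are
the number of demonstrations, their length, and the size of their states. That paper
reports 70 of the 127 cells of the batch map as settled. It asks which of
$|A|,\#d,|d|,\fe$ can be dropped, whether the number $c$ of policy changes helps in the
absence of history, and how the five maps can be completed.

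We answer all three questions. Our main theorem (Result H) completes the five maps and
refines them by separating two degrees of intractability. It implies that, unless
$FPT=W[1]$, a problem is fixed-parameter tractable relative to a parameter-set if and
only if that set contains one of the sets in the problem's row below. Here $t$ and $f_t$
bound the number of transitions and the size of their triggers.

\begin{center}\small
\begin{tabular}{|l||l|}
\hline
Batch & $\{|F|\}$, $\{\#d,|d|\}$, $\{t,\fe\}$\\ \hline
History, positive & $\{|F|\}$, $\{\#d,|d|\}$, $\{t,\fe\}$\\ \hline
History, negative & $\{|F|\}$, $\{\#d,|d|\}$, $\{t,\fe,|A|\}$, $\{t,\fe,|d|\}$, $\{t,\fe,c\}$\\ \hline
No history, positive & $\{|F|\}$, $\{c,t,|d|\}$, $\{c,t,\fe\}$, $\{c,f_t,|d|\}$\\ \hline
No history, negative & $\{|F|\}$, $\{c,t,|d|\}$, $\{c,t,\fe\}$, $\{c,f_t,|d|\}$, $\{c,f_t,\fe\}$\\ \hline
\end{tabular}
\end{center}

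We know of no later work on these five problems, but there is closely related work on
other models. Brand, Ganian and Simonov \cite{BGS23} study the parameterized complexity
of learning DNF formulas. Ordyniak, Paesani, Rychlicki and Szeider \cite{OP+26} give
fixed-parameter algorithms for smallest decision sets and related models when the model
size and the Hamming distance between examples are bounded. Our batch algorithm for
$\{t,\fe\}$ is a simple search tree of the same kind as theirs. Harviainen, Sommer and
Sorge \cite{HSS25} analyze a bounded number of local changes to a given decision tree.
These results do not cover the revision of a rule-based policy under both a change
budget and a size bound, which is where most of our work lies.

Section 2 lists the tools that we use. Section 3.1 defines the problems, Section 3.2
gives the reductions, and Section 3.3 gives the algorithms and the classification.
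Sections 4 and 5 discuss consequences and open questions. Two proofs are deferred to an
appendix.

\section{Parameterized Complexity Analysis}

We follow \cite{CF+15}. The notation $O^*(\cdot)$ hides factors polynomial in the input
size. Relative to a parameter-set $K$, a problem is {\em fixed-parameter (fp-)tractable}
if it is solvable in time $O^*(g(K))$ for a computable function $g$. It is {\em in $XP$}
if it is solvable in time polynomial in the input size, with a degree that may depend on
$K$. It is {\em para-$NP$-hard} if it is $NP$-hard with all parameters in $K$ bounded by
constants. A $W[1]$-hard problem is not fp-tractable unless $FPT=W[1]$, $W[2]$-hardness
implies $W[1]$-hardness, and a para-$NP$-hard problem is not in $XP$ unless $P=NP$.
Algorithms carry over to supersets of $K$, and hardness carries over to subsets. Our
hardness results concern decision versions, and our algorithms construct solutions.

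We reduce from the following problems.

\medskip\noindent
{\sc Hitting set}\\
{\em Input}: A non-empty family $\mathcal H$ of non-empty subsets of $V$ and an integer
$k\ge1$.\\
{\em Question}: Does some set of at most $k$ elements meet every member of $\mathcal H$?

\medskip\noindent
{\sc Independent set}\\
{\em Input}: A graph $(V,E)$ without isolated vertices and an integer $k$, $2\le k<|V|$.\\
{\em Question}: Are there $k$ pairwise non-adjacent vertices?

\medskip\noindent
Edges are regarded as two-element sets. Both problems are $NP$-hard, the first even when
all members of $\mathcal H$ have size 2 ({\sc Vertex cover}). Relative to $k$ they are
$W[2]$-hard and $W[1]$-hard, respectively \cite{CF+15}. We use two further published
results.

\begin{itemize}
\item {\em Perfect hashing} \cite{AYZ95}: Given a set $U$ and an integer $\ell\le|U|$,
one can construct in time $2^{O(\ell)}|U|^{O(1)}$ a family of maps
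$U\to\{1,\dots,\ell\}$ such that each $\ell$-subset of $U$ is mapped bijectively by some
member of the family.
\item {\em Exponential lower bounds} \cite{IPZ01}, \cite[Chapter 14]{CF+15}: Under the
Exponential Time Hypothesis (ETH), neither {\sc Vertex cover} nor {\sc 3-Colouring} can
be solved in time $2^{o(|V|+|E|)}$.
\end{itemize}

\section{Case Study: Completing the Maps for LfD}

\subsection{Formalizing LfD}

The model is that of \cite{War22}. Its entities are as follows.

\begin{itemize}
\item {\em States and demonstrations}: There is a feature-set $F$ and an action-set $A$.
A state is a subset of $F$. A demonstration is a non-empty sequence of state/action
pairs, labelled positive or negative.

\item {\em Policies}: A policy $p$ is a set of transitions $(X,a)$, where the
{\em trigger} $X$ is a non-empty subset of $F$ and $a\in A$. This transition {\em fires}
on $s$ if $X\subseteq s$. Let $p(s)$ be the set of actions of the transitions that fire
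on $s$. We say that $p$ {\em produces} $a$ on $s$ if $p(s)=\{a\}$. A {\em change} deletes
a transition, replaces its trigger, or replaces its action.

\item {\em Consistency with demonstrations}: A policy $p$ is {\em valid} for a set $D$ of
demonstrations if $|p(s)|\le1$ for each state $s$ in $D$. It is {\em consistent} with $D$
if it produces $a$ on $s$ for every positive pair $(s,a)$ and for no negative pair
$(s,a)$.

\item {\em Consistency between policies}: Given a demonstration $d_{new}$, a trigger of
$p$ is {\em protected} if no state of $d_{new}$ contains it. A policy $q$ is
{\em consistent with $p$ modulo $d_{new}$} if $p$ and $q$ produce the same action on each
protected trigger, and the following holds for each pair $(s,a)$ of $d_{new}$. In the
positive case, $q$ produces $a$ on $s$. In the negative case, either $q(s)=\emptyset$ or
$p$ and $q$ produce the same action $a'\ne a$ on $s$.
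\end{itemize}

\noindent
Three conventions here are implicit in \cite{War22}. Its reductions and its count of
transitions assume non-empty triggers, and its worked examples fix the meanings of
``produces'' and ``protected''. Section 4 treats two other points on which the model can
be read differently.

Each problem takes as input $F$, $A$ and positive integers $t$ and $f_t$. It asks for a
policy $q$ with at most $t$ transitions and at most $f_t$ features per trigger, or a
report that none exists, subject to the following conditions.

\medskip\noindent
{\sc Batch LfD} (\Bat)\\
{\em Input}: A set $D$ of demonstrations.\\
{\em Output}: Such a $q$ that is valid for and consistent with $D$.

\medskip\noindent
{\sc Incremental LfD with history} (\Hist)\\
{\em Input}: A set $D$ of demonstrations, a policy $p$ valid for and consistent with $D$,
a demonstration $d_{new}\notin D$, and an integer $c\ge1$.\\
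{\em Output}: Such a $q$, obtained from $p$ by at most $c$ changes, that is valid for and
consistent with $D\cup\{d_{new}\}$.

\medskip\noindent
{\sc Incremental LfD without history} (\NoHist)\\
{\em Input}: A policy $p$, a demonstration $d_{new}$, and an integer $c\ge1$.\\
{\em Output}: Such a $q$, obtained from $p$ by at most $c$ changes, that is consistent
with $p$ modulo $d_{new}$.

\medskip\noindent
Superscripts $pos$ and $neg$ give the type of $d_{new}$, and a statement without a
superscript applies to both types. The parameters are listed in Table \ref{TabPrm}. For
\NoHist\ we always have $\#d=1$, and for \Bat\ the parameter $c$ is to be ignored.

\begin{table}[t]\centering
\begin{tabular}{|c||l|}
\hline
Parameter & Description\\ \hline\hline
$|F|$, $|A|$ & numbers of features and actions\\ \hline
$\#d$ & number of demonstrations, including $d_{new}$\\ \hline
$|d|$ & largest number of pairs in one of these demonstrations\\ \hline
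$\fe$ & largest size of a state in one of these demonstrations\\ \hline
$t$, $f_t$ & bounds on the number of transitions and the trigger size in $q$\\ \hline
$c$ & bound on the number of changes\\ \hline
\end{tabular}
\caption{The parameters of \cite{War22}.}\label{TabPrm}
\end{table}

It is convenient to put all five problems in one form. There is a set $S$ of {\em test
states}, a subset $R$ of {\em required} states, and a set $B(s)$ of permitted actions for
each $s\in S$. A required state $s$ has a single permitted action $a_s$.

\begin{itemize}
\item For \Bat\ and \Hist, $S$ consists of all demonstrated states and $R$ of those in
positive pairs. For $s\notin R$, $B(s)$ consists of the actions that no negative pair
forbids on $s$.
\item For \NoHist, $S$ consists of the protected triggers and the states of $d_{new}$.
Each protected trigger $s$ is required, with $p(s)=\{a_s\}$; hence $(s,a_s)\in p$. The
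states of a positive $d_{new}$ are also required. For a state $s$ of a negative
$d_{new}$, $B(s)=\{a'\}$ if $p$ produces $a'$ on $s$ and $(s,a')$ is not in $d_{new}$,
and $B(s)=\emptyset$ otherwise.
\end{itemize}

\noindent
We reject at once if a positive pair contradicts another pair, or if in \NoHist\ we have
$|p(s)|>1$ for a protected $s$. Let $A_R=\{a_s:s\in R\}$.

A transition $(X,a)$ is {\em safe} if $|X|\le f_t$ and $a\in B(s)$ for every $s\in S$ on
which it fires. It {\em covers} $s\in R$ if $X\subseteq s$ and $a=a_s$. Two transitions
{\em clash} if their actions differ and they fire on a common test state. A policy is
{\em correct} if its transitions are safe, no two clash, and every required state is
covered. Correctness expresses all conditions on $q$ other than the bounds $t$ and $c$.
In \NoHist\ all sets $B(s)$ have size at most 1, so {\em safe transitions never clash}.

A {\em plan} gives each $\tau\in p$ an {\em outcome}, which is a transition or the symbol
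$\del$. We call $\tau$ {\em edited} if its outcome is not $\tau$. Let
$\cost(\tau,\del)=1$, and let $\cost(\tau,\sigma)\in\{0,1,2\}$ be the number of components
in which the transitions $\tau$ and $\sigma$ differ. The {\em result} of a plan is its set
of outcomes other than $\del$. A plan is {\em successful} if its total cost is at most
$c$, it leaves at most $t$ transitions undeleted, and its result is correct. A successful
plan is {\em normal} if the outcome of each edited, undeleted transition lies outside
$p$, covers a required state, and is the outcome of no other transition.

\begin{lemma}\label{LemNormal}
An incremental instance has a solution if and only if it has a successful plan, and it
then has a normal plan.
\end{lemma}

\begin{proof}
The result of a successful plan is a solution. Conversely, the changes leading to a
solution define a plan of cost at most $c$. If two transitions have the same transition
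as their outcome, one of them is edited and can be deleted at no extra cost. This yields
a successful plan.

Choose a successful plan with the fewest edited transitions and, subject to that, the
most deletions. Let $\tau$ be edited, with outcome $\sigma\ne\del$. If $\sigma$ covered
no required state or were the outcome of another transition, we could delete $\tau$.
Suppose that $\sigma\in p$. Then the outcome $o$ of $\sigma$ is not $\sigma$. Leave
$\sigma$ unedited and give $\tau$ the outcome $o$. As
$\cost(\tau,o)\le\cost(\tau,\sigma)+\cost(\sigma,o)$, this is a successful plan with fewer
edited transitions, a contradiction.
\end{proof}

\subsection{Where LfD is Intractable}

All reductions in this section run in polynomial time. The pairs of $D$ can be packed
into at most two demonstrations or spread out one per demonstration, without affecting
the answer. We write $\delta$ for either one of $\#d$ and $|d|$, so that a claim
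involving $\delta$ holds for both choices.

A {\em bare} incremental instance is one with no $d_{new}$. Its test states are the states
of $D$ for \Hist, and all triggers of $p$ for \NoHist.

\begin{lemma}\label{LemPad}
A bare instance can be turned into an equivalent instance with a $d_{new}$ of either
type, consisting of one pair whose state has one feature. This increases $|F|$, $\#d$
and $t$ by at most 1 and preserves $|A|$, $f_t$ and $c$.
\end{lemma}

\begin{proof}
Take a new feature $z$ and any action $a$, and let $d_{new}$ consist of $(\{z\},a)$. In
the positive case, also add the transition $(\{z\},a)$ to $p$ and increase $t$ by 1. A
successful plan for the bare instance stays successful, with the added transition
unedited. Conversely, take a normal plan for the new instance. In the positive case its
result contains $(\{z\},a)$, the only transition that covers $\{z\}$. By normality this
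transition is unedited and is the outcome of nothing else. In both cases each remaining
outcome is $\del$, is an old transition, or covers an old required state, and so does not
involve $z$. Hence the plan restricts to a successful plan for the bare instance.
\end{proof}

Let $\mathcal P$ and $\mathcal N$ be non-empty families of subsets of $V$ such that no
member of $\mathcal P$ lies inside a member of $\mathcal N$. A {\em $(j,w)$-separator} is
a family of at most $j$ sets, each of size at most $w$ and inside no member of
$\mathcal N$, such that each member of $\mathcal P$ contains one of them.

\begin{lemma}\label{LemSep}
The existence of a $(j,w)$-separator reduces to each of the five problems, with
$|F|\le|V|+1$, $|A|\le2$, $t\le j+1$, $f_t=w$, $c=|\mathcal P|$ and $\#d\le3$. For \Bat\
and \Hist\ one may have $|d|=1$ in place of $\#d\le3$.
\end{lemma}

\begin{proof}
Let $p=\{(s,a):s\in\mathcal P\}$ and $t=j$. For \Bat\ and bare \Hist, let $D$ contain the
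positive pairs $(s,a)$, $s\in\mathcal P$, and the negative pairs $(s,a)$,
$s\in\mathcal N$; for \Hist\ then apply Lemma \ref{LemPad}. For \NoHist$^{neg}$, let
$d_{new}$ consist of these negative pairs. For \NoHist$^{pos}$, take a new feature $z$
and action $b$, add $(\{z\},b)$ to $p$, put $t=j+1$, and let $d_{new}$ consist of the pairs
$(s\cup\{z\},b)$, $s\in\mathcal N$.

In every case, each $s\in\mathcal P$ is required with action $a$. For $X\subseteq V$, the
transition $(X,a)$ is safe exactly when $|X|\le w$ and $X$ lies in no member of
$\mathcal N$. A solution has at most $j$ transitions that cover members of $\mathcal P$
(in the last case it needs a transition with action $b$), and their triggers form a
separator. Conversely, an inclusion-minimal separator has at most $|\mathcal P|$ sets.
Install them as triggers of distinct $a$-transitions and delete the other
$a$-transitions. This gives a solution at cost at most $|\mathcal P|$.
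\end{proof}

The next three reductions are from {\sc Independent set}. They exploit, in turn, the
choice of transitions to delete, to keep, and to merge.

\begin{lemma}\label{LemDel}
{\sc Independent set} reduces to \Bat, bare \Hist\ and \NoHist$^{pos}$, with
$|A|=f_t=1$, $\fe=2$ and $c=k$.
\end{lemma}

\begin{proof}
Let $F=V$, $p=\{(\{v\},a):v\in V\}$ and $t=|V|-k$. Put the positive pairs $(e,a)$,
$e\in E$, in $D$, or in $d_{new}$ for \NoHist$^{pos}$. In the latter case no trigger is
protected, as no vertex is isolated. A policy is correct exactly when its triggers are
the singletons of a vertex cover. So a solution gives a vertex cover of size at most
$|V|-k$, whose complement is independent. Conversely, deleting the transitions of $k$
independent vertices gives a solution.
\end{proof}

\begin{lemma}\label{LemKeep}
{\sc Independent set} reduces to \Hist$^{neg}$, with $\#d=\fe=2$, $f_t=1$ and $t=k$.
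\end{lemma}

\begin{proof}
Let $F=V\cup\{z\}$, $A=\{a\}\cup\{b_v:v\in V\}$, $p=\{(\{v\},b_v):v\in V\}$ and
$c=|V|-k$. The history consists of the negative pair $(\{z\},a)$, and $d_{new}$ consists of
the negative pairs $(e,a)$, $e\in E$. Since $c=|p|-t$, a successful plan keeps exactly $k$
transitions unedited and deletes the rest. All transitions of $p$ are safe, and two clash
exactly when their vertices are adjacent.
\end{proof}

\begin{lemma}\label{LemMerge}
{\sc Independent set} reduces to bare \NoHist, with $|A|=2$ and $c=k$.
\end{lemma}

\begin{proof}
Let $F=V\cup\{y_e:e\in E\}$,
\[
p=\{(V\setminus\{v\},a):v\in V\}\ \cup\ \{((V\setminus e)\cup\{y_e\},b):e\in E\},
\]
$f_t=|V|$ and $t=|p|-k+1$. The triggers are distinct sets of size $|V|-1$, so none
contains another. For a set $J$ of $k$ vertices, $V\setminus J$ lies in the trigger of $e$
exactly when $e\subseteq J$. Thus if $J$ is independent, $(V\setminus J,a)$ is safe, and
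it covers the triggers of all $v\in J$. Substituting it for one of these $k$ transitions
and deleting the other $k-1$ is a successful plan.

Conversely, take a normal plan. An edited transition is absent from the result, and no
other transition of $p$ covers its trigger. That trigger must therefore be covered by an
outcome outside $p$. There are at least $k-1\ge1$ deletions, so there is such an outcome.
As $c=k$, there is exactly one, say $(X,a')$, and exactly $k$ transitions are edited. So
$(X,a')$ covers all $k$ of their triggers. If $a'=b$, then $X$ lies in two $b$-triggers.
Hence $X\subseteq V\setminus e\subseteq V\setminus\{v\}$ for some $v\in e\in E$, contrary
to safety. Thus $a'=a$ and $X\subseteq V\setminus J$ for a set $J$ of $k$ vertices. By
safety, $J$ contains no edge.
\end{proof}

\result{A} \Bat\ and \Hist\ are
\begin{quote}
\begin{description}
\item[a)] para-$NP$-hard relative to $\{|A|,\delta,t,c\}$;
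\item[b)] $W[2]$-hard relative to $\{|A|,\delta,t,f_t,c\}$; and
\item[c)] para-$NP$-hard relative to $\{|A|,\delta,\fe,f_t\}$.
\end{description}
\end{quote}
Moreover,
\begin{quote}
\begin{description}
\item[d)] \Hist\ is $W[1]$-hard relative to $\{|A|,\delta,\fe,f_t,c\}$; and
\item[e)] \Hist$^{neg}$ is $W[1]$-hard relative to $\{\#d,\fe,t,f_t\}$.
\end{description}
\end{quote}

\begin{proof}
Given an instance of {\sc Hitting set}, let $\mathcal P=\{V\}$ and
$\mathcal N=\{V\setminus H:H\in\mathcal H\}$. A $(1,k)$-separator is the same thing as a
hitting set of size at most $k$, so Lemma \ref{LemSep} gives (a) and (b). Lemmas
\ref{LemDel} and \ref{LemPad} give (c) and (d), and Lemma \ref{LemKeep} gives (e).
\end{proof}

\result{B} \NoHist\ is
\begin{quote}
\begin{description}
\item[a)] para-$NP$-hard relative to $\{|A|,t,c\}$;
\item[b)] $W[2]$-hard relative to $\{|A|,t,f_t,c\}$;
\item[c)] para-$NP$-hard relative to $\{|A|,|d|,\fe,f_t\}$;
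\item[d)] $W[2]$-hard relative to $\{|A|,|d|,\fe,t,f_t\}$;
\item[e)] para-$NP$-hard relative to $\{|A|,|d|,\fe,t\}$;
\item[f)] $W[1]$-hard relative to $\{|A|,|d|,\fe,c\}$; and
\item[g)] in the positive case, $W[1]$-hard relative to $\{|A|,\fe,f_t,c\}$.
\end{description}
\end{quote}

\begin{proof}
Parts (a) and (b) follow as in Result A, and (g) follows from Lemma \ref{LemDel}. For the
other parts it suffices to give bare instances, as Lemma \ref{LemPad} then yields
$|d|=\fe=1$. Part (f) thus follows from Lemma \ref{LemMerge}.

{\em Parts (c) and (d)}: Let $p=\{(H,a):H\in\mathcal H\}$, $t=k$, $f_t=1$ and $c=|p|$.
Correct policies correspond to hitting sets. A minimal hitting set has at most $|p|$
elements, so its policy can be reached with at most $c$ changes.

{\em Part (e)}: With a new feature $y$, let
$p=\{(V,a)\}\cup\{((V\setminus H)\cup\{y\},b):H\in\mathcal H\}$, $t=2$, $f_t=k$ and
$c=|p|$. The trigger of a safe transition covering $V$ is a hitting set of size at most
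$k$. Conversely, such a hitting set $X$ gives the solution $\{(X,a),(\{y\},b)\}$.
\end{proof}

Results A(b,c) and B(c,d) are essentially those of \cite{War22}, and are reproved to keep
the classification self-contained. The encoding of a hitting set as one consistent
conjunction is classical \cite{Hau88}; see \cite{BGS23} for its parameterized use.

\subsection{Exactly What Makes LfD Fixed-parameter Tractable?}

Our first algorithm is a dynamic program over the test states. It removes $|A|$ from the
first tractability result of \cite{War22}, and both $|A|$ and $\fe$ from the second. The
proof is in the appendix.

\result{C} Let $n=|S|$. All five problems can be solved in time $O^*(2^{O(n\log n)})$, and
\Bat\ in time $O^*(4^n)$. Hence all five are fp-tractable relative to $\{|F|\}$, and \Bat\
and \Hist\ are fp-tractable relative to $\{\#d,|d|\}$.

\medskip
The next algorithm first finds a small correct policy and then decides how to reach it.

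\result{D} \Bat\ can be solved in time $O^*(2^{t\fe})$. \Hist$^{pos}$ is fp-tractable
relative to $\{t,\fe\}$. \Hist$^{neg}$ is fp-tractable relative to each of
$\{t,\fe,|A|\}$, $\{t,\fe,|d|\}$ and $\{t,\fe,c\}$.

\begin{proof}
Start with $C=\emptyset$. While $|C|<t$ and some $s\in R$ is uncovered, fix one such $s$
and branch over the non-empty sets $X\subseteq s$, adding $(X,a_s)$ to $C$. Call the
correct policies at the leaves {\em cores}. There are at most $2^{t\fe}$ leaves. Every
correct policy with at most $t$ transitions contains a core, since we may always follow a
branch that adds one of its transitions. This solves \Bat.

For \Hist, let $C$ be a core and $\varphi:C\to p$ an injection. The {\em pool} consists of
the safe transitions in $p\setminus\varphi(C)$ that clash with no member of $C$. Let $L$ be
a clash-free subset of the pool with $|L|\le t-|C|$. Turning each $\varphi(\sigma)$ into
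$\sigma$, keeping $L$ and deleting everything else gives a correct policy, at cost
\begin{equation}\label{EqCost}
|p|-|C|-|L|+\sum_{\sigma\in C}\cost(\varphi(\sigma),\sigma).
\end{equation}
If there is a successful plan, there is one of this form. Indeed, take a core $C$ in its
result, let $\varphi(\sigma)$ be a transition with outcome $\sigma$, and delete all edited
transitions outside $\varphi(C)$.

For $\sigma\in C$, let $M_\sigma$ consist of $\min(t,|p|)$ transitions $\tau\in p$ with the
smallest values of $\cost(\tau,\sigma)$. If $\varphi(\sigma)\notin M_\sigma$, then
$|M_\sigma|=t$ and some member of $M_\sigma$ is deleted. We can use that member as
$\varphi(\sigma)$ without increasing (\ref{EqCost}). So at most $t^t$ injections need to be
tried for each core. For each, it remains to find a largest clash-free $L$ of size at most
$t-|C|$ in the pool, and to compare (\ref{EqCost}) with $c$.

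Two pool members cannot clash on a state of $D$, as $p$ is valid for $D$. They cannot
clash on a required state, as they are safe. So if $d_{new}$ is positive the whole pool is
clash-free, and we are done. If $d_{new}$ is negative, clashes occur only on its states,
and we use the additional parameter.
\begin{itemize}
\item[$c$:] Reject if $|p|>t+c$. Otherwise try all subsets of the pool.
\item[$|A|$:] If $t$ pool members share an action, take $L$ from among them. Otherwise the
pool has fewer than $t|A|$ members, and we try all subsets.
\item[$|d|$:] Let the {\em trace} of a transition be the set of states of $d_{new}$ on
which it fires. Try every partition of these states. For each class, take a largest set of
pool members that share an action and have non-empty traces inside that class. Add all
pool members with empty trace. The resulting set is clash-free. It is at least as large as
any given clash-free $L$ when the partition groups the states $s$ by the value of $L(s)$.
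Take the largest set found and truncate it to size at most $t-|C|$.
\end{itemize}
Each case runs in fixed-parameter time.
\end{proof}

Without history, the triggers of $p$ are test states and their size is not bounded by
$\fe$. Even finding one safe replacement for a trigger is then hard in general, by the
proof of Result B(e). A small change budget removes this obstacle. Call a trigger of $p$
{\em long} if it has more than $f_t$ features, and {\em short} otherwise. Every unsafe
transition must be edited, so we reject if $p$ has more than $c$ of them. In particular,
{\em we may assume that at most $c$ triggers are long}. Below, $\mu$ stands for either one
of $|d|$ and $\fe$.

\begin{lemma}\label{LemTrig}
Given such an instance of \NoHist, a set $I\subseteq F$ and an action $a$, one can find a
safe transition $(X,a)$ with $X\subseteq I$, or determine that none exists, in time
$O^*(2^{O(c+\mu)})$.
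\end{lemma}

\begin{proof}
Call $s\in S$ a {\em blocker} if $a\notin B(s)$. We need a non-empty $X\subseteq I$ with
$|X|\le f_t$ that lies in no blocker. Enlarging $X$ preserves the last property. So if
$|I|\le f_t$ it suffices to test $I$, and otherwise we may look for $X$ of size exactly
$f_t$.

Call a blocker {\em heavy} if it is a long trigger, or if $\mu=|d|$ and it is a state of
$d_{new}$. There are $h\le c+\mu$ heavy blockers. Any other blocker is a short trigger,
which has at most one subset of size $f_t$, or a state of $d_{new}$ with at most $\mu$
features. Together these blockers have at most $M=|p|+|d|2^{\mu}$ subsets of size $f_t$.

We list the $f_t$-subsets of $I$ that lie in no heavy blocker by backtracking, deciding
one feature at a time. Let $Y$ be the set of features chosen so far and $U$ the set still
undecided. This choice can be completed if and only if $|Y|\le f_t\le|Y|+|U|$ and some set
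of at most $f_t-|Y|$ features of $U$ includes, for each heavy blocker $s\supseteq Y$, a
feature outside $s$. This is a set cover problem with at most $h$ elements, which dynamic
programming over subsets solves in time $O^*(2^h)$. By entering only those branches that
can be completed, we list the sets without repetition and with delay $O^*(2^h)$. Test
each for safety and stop at the first success. At most $M$ tests fail.
\end{proof}

\result{E} \NoHist\ is fp-tractable relative to $\{c,t,|d|\}$ and $\{c,t,\fe\}$. It is in
$XP$ relative to $\{c,|d|\}$ and $\{c,\fe\}$.

\begin{proof}
A {\em skeleton} selects at most $c$ transitions of $p$. Each selected transition is
deleted, or is given an action from $A_R$ and either keeps its trigger or has its trigger
declared {\em open}. An open trigger counts as one change. Every normal plan has a
skeleton, and there are at most $(1+|p|(2|A_R|+1))^c$ skeletons. This is polynomial for
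fixed $c$. It is also bounded in terms of $c$ and $t$, since we may reject unless
$|p|\le t+c$ and $|A_R|\le t$. So it suffices to complete a given skeleton, if possible, in
fixed-parameter time relative to $\{c,\mu\}$.

Call the undeleted transitions that are not open {\em fixed}. Discard the skeleton if it
violates the bound $c$ or $t$ or has an unsafe fixed transition. Let $b_1,\dots,b_m$,
$m\le c$, be the actions of the open transitions. We maintain sets $I_1,\dots,I_m$, all
initially $F$. A state $s\in R$ is {\em served} if a fixed transition covers it, or if
$b_j=a_s$ and $I_j\subseteq s$ for some $j$. While some $s\in R$ is unserved, fix one,
branch over the indices $j$ with $b_j=a_s$, and replace $I_j$ by $I_j\cap s$. When all
required states are served, apply Lemma \ref{LemTrig} to each pair $(I_j,b_j)$.

If all calls succeed, the transitions found complete a successful plan, since safe
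transitions do not clash. Conversely, suppose that triggers $Y_1,\dots,Y_m$ complete the
skeleton successfully. Follow the branch that always picks a $j$ for which $(Y_j,b_j)$
covers $s$. Then $Y_j\subseteq I_j$ throughout, so all calls succeed.

It remains to bound the depth. A served state stays served. A protected trigger is served
from the start unless its own transition was selected, so protected triggers cause at most
$c$ steps. States of $d_{new}$ cause at most $|d|$ steps. They also cause at most $\fe+1$
steps for each $j$, because the first leaves $|I_j|\le\fe$ and each later one shrinks
$I_j$. So the depth is at most $c+c(\mu+1)$, and each node has at most $c$ children.
\end{proof}

When $t$ is not a parameter, there are too many skeletons to try. We instead find the
edited transitions by colour-coding \cite{AYZ95}, much as is done for partial cover
problems in \cite{Bla03} and for acyclic queries with inequalities in \cite{PY99}. This is
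possible because editing a transition endangers only one protected trigger, namely its
own.

\result{F} \NoHist\ is fp-tractable relative to $\{c,f_t,|d|\}$, and \NoHist$^{neg}$ is
fp-tractable relative to $\{c,f_t,\fe\}$.

\begin{proof}
Let $r$ be the number of required states of $d_{new}$. We have $r\le|d|$, and $r=0$ in the
negative case. So it suffices to give a fixed-parameter algorithm relative to
$\{c,f_t,r,\mu\}$.

{\em Candidate outcomes.} Call a required state {\em big} if it is a long trigger or a
state of $d_{new}$. There are at most $c+r$ big states. Let $T$ contain every safe
transition whose trigger lies inside a short trigger of $p$. For each non-empty set $G$ of
big states and each action $a$, also add the transition, if any, that Lemma \ref{LemTrig}
returns for $I=\bigcap G$ and $a$. Then $|T|\le|A|(2^{f_t}|p|+2^{c+r})$.

Consider an outcome $(Y,a)\notin T$ of a normal plan. It is safe, so $Y$ lies in no short
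trigger. As $|Y|\le f_t$, it follows that $Y$ is not a trigger of $p$, and so the plan pays
for a trigger replacement here. The set $G$ of states covered by $(Y,a)$ is non-empty by
normality, and consists of big states. The member of $T$ for $G$ and $a$ therefore exists,
and can replace $(Y,a)$ at no extra cost. Hence a solvable instance has a successful plan
with all outcomes in $T\cup\{\del\}$.

{\em Certificates.} A {\em move} is a pair $(\tau,o)$ with {\em source} $\tau\in p$ and
outcome $o\in T\cup\{\del\}$; we allow $o=\tau$. A {\em certificate} is a set of at most
$2c+r$ moves with distinct sources such that
\begin{enumerate}
\item their total cost is at most $c$, and at least $|p|-t$ of them are deletions;
\item every unsafe transition of $p$ is a source;
\item every required state of $d_{new}$ is covered by one of their outcomes; and
\item every protected trigger of a source is covered by one of their outcomes.
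\end{enumerate}
A certificate gives a successful plan if all other transitions are left unedited, because
these are safe and cover their own triggers whenever those are protected. Conversely,
take a successful plan with outcomes in $T\cup\{\del\}$. Select the moves of its at most
$c$ edited transitions. For each of their protected triggers and each required state of
$d_{new}$, also select a move of the plan whose outcome covers that state. This adds at
most $c+r$ moves. Each added move has the form $(\tau,\tau)$ and satisfies condition 4 by
itself. So we obtain a certificate.

{\em Finding a certificate.} Test the empty set first. Then try each size
$1\le\ell\le\min(2c+r,|p|)$ and each colouring $p\to\{1,\dots,\ell\}$ in a perfect hash
family. We seek moves $x_1,\dots,x_\ell$ such that the source of $x_i$ has colour $i$. This
makes the sources distinct, and every certificate has this form for some colouring. Try
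all choices of the following data:
\begin{itemize}
\item for each $i$, the cost of $x_i$ and whether it is a deletion, subject to condition 1;
\item for each unsafe transition, the index of the move with that source;
\item for each required state of $d_{new}$, the index of a move covering it; and
\item a map $\gamma:\{1,\dots,\ell\}\to\{1,\dots,\ell\}$, with the demand that if the source
of $x_i$ has a protected trigger, then the outcome of $x_{\gamma(i)}$ covers it.
\end{itemize}
The number of choices depends only on $c$ and $r$. Each choice leaves constraints on
single moves and one constraint on each pair $(x_i,x_{\gamma(i)})$.

Each component of the graph with arcs $i\to\gamma(i)$ has exactly one cycle, possibly a
loop, and the components can be treated independently. Pick an index $i$ on the cycle and
try every move as $x_i$. The constraint on the arc leaving $i$ then concerns a single move,
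and the remaining arcs form a tree rooted at $i$. Work from the leaves to the root. At each
index, retain the moves that satisfy its own constraints and are compatible with some
retained move at each child. The component has a solution with this $x_i$ exactly when
$x_i$ is retained. This takes time polynomial in $\ell$, $|T|$ and the input size.
\end{proof}

\result{G} All five problems are in $XP$ relative to $\{t,f_t\}$, and the incremental
problems are in $XP$ relative to $\{c,f_t\}$. \Hist\ is in $XP$ relative to $\{t,\fe\}$ and
$\{c,\fe\}$.

\begin{proof}
For fixed $f_t$ there are polynomially many safe transitions. For \Hist, at most
$|p|+2^{\fe}|R|$ transitions belong to $p$ or cover a required state, and a normal plan
uses only these. Given such a polynomial list of outcomes, there are polynomially many
policies or plans with at most $t$ surviving transitions when $t$ is fixed. Likewise there
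are polynomially many plans with at most $c$ edited transitions when $c$ is fixed. Test
them all.
\end{proof}

We can now state the main theorem.

\result{H} Let $\Pi$ be any of the five problems and $K$ any set of its parameters. If
$|F|\in K$, or if $\Pi$ is \Bat\ or \Hist\ and $\{\#d,|d|\}\subseteq K$, then $\Pi$ is
fp-tractable relative to $K$. In every other case its status is given by
Table \ref{TabMap}.

\begin{table}[t]\centering
\begin{tabular}{|c||c|c||c|c|c|c|}
\hline
 & \multicolumn{2}{c||}{\Bat, \Hist} & \multicolumn{4}{c|}{\NoHist}\\
 & \multicolumn{2}{c||}{$K\cap\{\fe\}$} & \multicolumn{4}{c|}{$K\cap\{|d|,\fe\}$}\\ \cline{2-7}
$K\cap\{c,t,f_t\}$ & \makebox[1.6cm]{--} & $\fe$ & -- & $|d|$ & $\fe$ & $|d|,\fe$\\ \hline\hline
--          & N & N             & N & N & N & N\\ \hline
$f_t$       & N & N             & N & N & N & N\\ \hline
$t$         & N & $\surd^{\,*}$ & N & N & N & N\\ \hline
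$t,f_t$     & W & $\surd^{\,*}$ & W & W & W & W\\ \hline
$c$         & N & W             & N & W & W & W\\ \hline
$c,f_t$     & W & W             & W & $\surd$ & $\surd^{\,\dagger}$ & $\surd$\\ \hline
$c,t$       & N & $\surd$       & N & $\surd$ & $\surd$ & $\surd$\\ \hline
$c,t,f_t$   & W & $\surd$       & W & $\surd$ & $\surd$ & $\surd$\\ \hline
\end{tabular}
\caption{The complete intractability maps. $\surd$: fp-tractable. W: $W[1]$-hard and in
$XP$. N: para-$NP$-hard. Only the first four rows apply to \Bat.
($*$) For \Hist$^{neg}$ the entry is W if $K$ contains neither $|A|$ nor $|d|$.
($\dagger$) For \NoHist$^{pos}$ the entry is W.}\label{TabMap}
\end{table}

\begin{proof}
The first claim is Result C. The $\surd$-entries follow from Results D, E and F, and the
W-entries are in $XP$ by Results E and G. It remains to check hardness.

For \Bat\ and \Hist, choose $\delta$ with $K\cap\{\#d,|d|\}\subseteq\{\delta\}$. The first
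two rows follow from A(c). In the first column, the other N-entries follow from A(a) and
the W-entries from A(b). In the second column, the W-entries follow from A(d) and the
exceptions ($*$) from A(e).

For \NoHist, recall that $\#d=1$. The first two rows follow from B(c), the third from B(e)
and the fourth from B(d). In the last four rows of the first column, the N-entries follow
from B(a) and the W-entries from B(b). The rest of row $c$ follows from B(f), and the
exception ($\dagger$) from B(g).
\end{proof}

This accounts for all $127+4\cdot255=1147$ cells of the five maps. For \Bat, 92 cells are
fp-tractable, 6 are $W[1]$-hard and in $XP$, and 29 are para-$NP$-hard.

\subsubsection{The Batch Algorithms are Also Optimal}

For the three minimal tractable parameter-sets of \Bat, Results C and D give running times
$O^*(4^{2^{|F|}})$, $O^*(4^{\#d\cdot|d|})$ and $O^*(2^{t\fe})$. Each is optimal up to a
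constant factor in the topmost exponent. The proof is in the appendix.

\result{I} Assume ETH. Then
\begin{quote}
\begin{description}
\item[a)] none of the five problems can be solved in time $O^*(2^{2^{o(|F|)}})$;
\item[b)] \Bat\ cannot be solved in time $O^*(2^{o(\#d\cdot|d|)})$; and
\item[c)] \Bat\ cannot be solved in time $O^*(2^{o(t\fe)})$, even when $3t\le\fe\le6t$.
\end{description}
\end{quote}

\section{Discussion}

What do the completed maps say about the questions raised in \cite{War22}? Of the
parameters $|A|,\#d,|d|,\fe$, exactly $|A|$ and $\fe$ can be dropped. Thus a few short
demonstrations can be learned efficiently however rich their states are. A small change
budget is not enough for a learner without history. Unless $|F|$ is bounded, it must be
accompanied by a bound on the policy ($t$ or $f_t$) and a bound on the new demonstration
($|d|$ or $\fe$). Every such combination works, except $\{c,f_t,\fe\}$ for positive updates.

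Neither type of update is uniformly easier. With history, negative updates are harder,
because a new negative state can reveal clashes among transitions that are each
acceptable. Without history, positive updates are harder, because they can create many
requirements that belong to no single transition. We also note that in the instances for
Results A(a) and B(a), a correct policy of any size yields a hitting set of size at most
$k$. So unless $P=NP$, the least feasible $t$ cannot be approximated in polynomial time
within any factor, whereas \cite{War22} excludes constant factors.

Our proofs also settle two other readings of the model.

\begin{itemize}
\item Some lemmas in \cite{War22} appear to let $\fe$ bound the triggers of $p$ as well.
This can affect only cells with $\fe\in K$. Those of \Hist\ do not change, as Lemmas
\ref{LemDel} and \ref{LemKeep} use singleton triggers. If $t\in K$, then \NoHist\ becomes
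fp-tractable by the proof of Result D, since required states are small and every pool is
clash-free. If $t\notin K$, its status is the entry for $K\cup\{f_t\}$. Indeed, Lemma
\ref{LemNormal} lets us cap $f_t$ at $\fe$, and the reductions for B(c) (from {\sc Vertex
cover}) and B(g) use triggers of size at most 2.

\item One might insist that, for a negative pair $(s,a)$, $q$ must retain an action
$a'\ne a$ that $p$ produces on $s$. Such states then become required, and \NoHist$^{neg}$
acquires the map of \NoHist$^{pos}$. The algorithms apply unchanged. So do B(a--f), in
whose reductions $p$ fires on no negative state. Result B(g) holds with the negative pairs
$(e,b)$ in place of the positive pairs $(e,a)$.
\end{itemize}

\noindent
All of our algorithms concern discrete, memoryless policies. Only the hardness results
pass automatically to richer models that contain this one.

\section{Conclusions}

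We have determined the parameterized complexity of the five LfD problems of \cite{War22}
relative to every subset of the parameters proposed there, and have matched the batch
algorithms with lower bounds. Several finer questions remain. We do not know whether the
factor $\log n$ in Result C is needed for the incremental problems, and we have not
optimized the incremental algorithms in Results D--F. It would also be useful to know
which tractable cells admit polynomial kernels, and how the maps change when transitions
may be added or policies have internal memory.

\appendix
\section*{Appendix A: Proofs of Results}

\result{C} Let $n=|S|$. All five problems can be solved in time $O^*(2^{O(n\log n)})$, and
\Bat\ in time $O^*(4^n)$. Hence all five are fp-tractable relative to $\{|F|\}$, and \Bat\
and \Hist\ are fp-tractable relative to $\{\#d,|d|\}$.

\begin{proof}
The {\em footprint} of a trigger is the set of test states that contain it. It is the
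intersection of the footprints of its single features. A breadth-first search over the
subsets of $S$, starting from the footprints of single features, therefore finds a
smallest non-empty trigger $X_Z$ for each footprint $Z$ that occurs. This takes time
$O^*(2^n)$. Replacing a trigger with footprint $Z$ by $X_Z$ preserves the correctness of a
policy.

{\em Batch learning.} Transitions with actions outside $A_R$ can be dropped. For $a\in A_R$
and $Y\subseteq S$, let $m_a(Y)$ be the least number of safe transitions $(X_Z,a)$ whose
footprints have union exactly $Y$, or $\infty$ if there is no such set of transitions. A
breadth-first search from $\emptyset$ finds these values in time $O^*(4^n)$. The least size
of a correct policy is the minimum of $\sum_a m_a(Y_a)$ over pairwise disjoint sets $Y_a$
whose union contains $R$. Processing the actions one at a time, and storing the best value
for each union so far, computes this minimum in time $O^*(3^n)$.

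{\em Incremental learning.} By Lemma \ref{LemNormal}, we may restrict the outcomes of
$(X,b)\in p$ to $\del$ and the safe transitions among $(X,b)$, $(X,a)$ and $(X_Z,a)$, where
$a\in A_R$. Indeed, a trigger that is being replaced anyway can be replaced by the
corresponding $X_Z$ at no extra cost. There are $O^*(2^n)$ such outcomes. An outcome whose
action is outside $A_R$ must be $(X,b)$ itself.

Group the transitions of $p$ into blocks by action, and process them one at a time, block
by block. For a partial plan without clashes, record its number of undeleted transitions
and one label for each $s\in S$. The label describes the action of the outcomes so far that
fire on $s$. It is {\em none} if there are no such outcomes, and the action itself if that
is in $A_R$. Otherwise it is {\em current} or {\em earlier}, according as the action is that
of the current block or of an earlier one.

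Give a new outcome its action as its label if this is in $A_R$, and the label {\em current}
otherwise. The outcome creates no clash exactly when every test state on which it fires has
this label or the label {\em none}. These states then receive its label. At the end of a
block, {\em current} is replaced by {\em earlier}. Thus the record determines which
continuations are allowed, and we need only store a cheapest partial plan for each of the
at most $(|p|+1)(n+3)^n$ records. There is a successful plan exactly when some final record
has cost at most $c$, at most $t$ undeleted transitions, and no required state labelled
{\em none}. Here we use the fact that a safe transition that fires on a required state
covers it.

Finally, $n\le2^{|F|}$ always, and $n\le\#d\cdot|d|$ for \Bat\ and \Hist.
\end{proof}

\result{I} Assume ETH. Then (a) none of the five problems can be solved in time
$O^*(2^{2^{o(|F|)}})$; (b) \Bat\ cannot be solved in time $O^*(2^{o(\#d\cdot|d|)})$; and
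(c) \Bat\ cannot be solved in time $O^*(2^{o(t\fe)})$, even when $3t\le\fe\le6t$.

\begin{proof}
{\em Part (a)}: We adapt the encoding of a partite covering problem in logarithmically many
variables that Allender et al.\ \cite{AH+08} use for DNF minimization. Given an instance
$(V,E,k)$ of {\sc Vertex cover} with $E\neq\emptyset$, replace each edge $uv$ by a path
$uxyv$. This increases the vertex cover number by exactly $|E|$. Indeed, each path needs
one of $x$ and $y$, one suffices exactly when $u$ or $v$ is chosen, and if both are chosen
then $x$ can be exchanged for $u$. The new graph has $N=|V|+2|E|$ vertices. It has a proper
3-colouring $\chi$ that gives old vertices colour 1 and the two new vertices of each path
colours 2 and 3.

Let $w=\lceil\log_2N\rceil$ and give the vertices distinct $w$-bit names. Take the $6w$
features $\{1,2,3\}\times\{1,\dots,w\}\times\{0,1\}$. For a vertex $v$ with name
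$v_1\cdots v_w$, put $C_v=\{(\chi(v),i,v_i):1\le i\le w\}$. Let $\mathcal P$ consist of the
sets $C_u\cup C_v$ for edges $uv$ of the new graph. Let $\mathcal N$ consist of all
feature-sets that contain no $C_v$, so that $|\mathcal N|\le2^{6w}=O(N^6)$.

A set of size at most $w$ lies in no member of $\mathcal N$ exactly when it is some $C_v$.
Since the ends of an edge $uv$ have different colours, $C_x\subseteq C_u\cup C_v$ exactly
when $x\in\{u,v\}$. So the $(k+|E|,w)$-separators correspond to the vertex covers of size at
most $k+|E|$ in the new graph. Lemma \ref{LemSep} now gives polynomial-size instances of all
five problems with $|F|=O(\log N)$. An algorithm with the stated running time would solve
{\sc Vertex cover} in time $2^{N^{o(1)}}$.

{\em Part (b)}: For an instance $(V,E,k)$ of {\sc Vertex cover}, take one positive
demonstration with the pairs $(e,a)$, $e\in E$, and put $t=k$ and $f_t=1$. Solutions
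correspond to vertex covers of size at most $k$, and $\#d\cdot|d|=|E|$.

{\em Part (c)}: Given an instance $(V,E)$ of {\sc 3-Colouring}, let
$t=\lceil\sqrt{|V|}\,\rceil$. Add isolated vertices until $|V|=t^2$, and split $V$ into parts
$V_1,\dots,V_t$ of size $t$. Let $F_i=V_i\times\{1,2,3\}$, $F=\bigcup_iF_i$,
$A=\{b_0,\dots,b_t\}$ and $f_t=2t$. The positive pairs are $(F_i,b_i)$ for $1\le i\le t$.
The negative pairs are of two kinds:
\begin{enumerate}
\item for $v\in V_i$ and colours $\alpha\ne\beta$, the state
$F_i\setminus\{(v,\alpha),(v,\beta)\}$ with action $b_i$;
\item for each edge $uv$ with $u\in V_i$ and $v\in V_j$, and each colour $\alpha$, the state
$(F_i\cup F_j)\setminus\{(u,\alpha),(v,\alpha)\}$, with action $b_i$ if $i=j$ and $b_0$
otherwise.
\end{enumerate}
A solution must consist of one transition $(X_i,b_i)$ with $X_i\subseteq F_i$ for each $i$.
The pairs of the first kind say that $X_i$ has at least two of the three features of each
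$v\in V_i$. As $f_t=2t$, it has exactly two. Such policies correspond to the colourings of
$V$, the colour of $v$ being that of its omitted feature.

Consider a pair of the second kind. If $i=j$, the forbidden action is produced exactly when
$u$ and $v$ both have colour $\alpha$. If $i\ne j$, validity fails on its state under
exactly the same condition. So solutions correspond to proper 3-colourings. Since
$3t\le\fe\le6t$, we have $t\fe=O(|V|)$, and an algorithm with the stated running time would
contradict ETH.
\end{proof}

\end{document}
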